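\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Polynomial-Time Recovery from Malicious Agents in Minimum Cost Linear Networks with Designed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center can reconstruct the states of $N$ agents that run a linear iteration, despite $f$ malicious nodes, when every agent has $2f+1$ node-disjoint paths to it. The known decoders that work on all such networks search over candidate sets of malicious nodes. This paper shows that a suitable choice of weights removes the search. For every network with these paths and with self-loops, we construct time-invariant weights for which a deterministic decoder recovers the initial state from $(2f+1)N$ iterations. Its running time is polynomial in the size of the network, with an exponent independent of $f$. Each agent stores one scalar. The result assumes exact arithmetic, over the rationals or over a finite field whose elements have polynomially many bits. It also assumes that at most $f$ nodes misbehave during those iterations and that each agent shows the same value to all its neighbors. When self-loops are free, efficient recovery thus requires no more link cost than recovery with unlimited computation.
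\end{abstract}

\begin{IEEEkeywords}
distributed networks, linear dynamics, observability, malicious agents, minimum cost, Reed--Solomon codes
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ocal} linear updates allow a large network to report its state through a few of its members. The mixing that makes this possible also spreads the effect of a fault, so that one misbehaving agent can corrupt every reported value. This paper asks whether the updates can be designed so that the damage is undone by an efficient computation. Two examples motivate the question. In a sensor field, some devices may have been reprogrammed, and the fusion center must recover the measurements without knowing which ones. In a robot team, some members may stop following the common control law. Their neighbors react to them, and the leader must tell the cause from the reactions.

\begin{remark}
The weights are design variables throughout, and arithmetic is exact. Agents sense or overhear their neighbors, so a faulty agent may hold any value but cannot show different values to different neighbors.
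\end{remark}

With faults included, the network obeys
\begin{align}
\mathbf{x}(t+1)&=A\mathbf{x}(t)+\mathbf{e}_{\cX}(t),\label{dyn}\\
\mathbf{y}(t)&=C\mathbf{x}(t)+\mathbf{e}_{\cY}(t).\label{out}
\end{align}
Each of the $N$ agents holds one entry of $\mathbf{x}(t)$, and the links determine which entries of $A$ and $C$ may be nonzero. The vector $\mathbf{e}=(\mathbf{e}_{\cX},\mathbf{e}_{\cY})$ is arbitrary at faulty nodes and zero elsewhere.

Kruzick, Pequito, Kar, Moura, and Aguiar \cite{Kruzick} compute minimum cost networks in which every agent has $k+1$ disjoint paths to the fusion center, and they propose random weights from a large finite field. Their networks tolerate $k$ failures that precede the run and are reported to the center. For $f$ unreported malicious agents, Sundaram and Hadjicostis \cite{SH} and Pasqualetti, Bicchi, and Bullo \cite{PBB} show that connectivity $2f+1$ is necessary, and sufficient for almost all real weights. Their exact decoders examine on the order of $\binom{N}{f}$ candidate sets. The cheaper procedure in \cite{PBB} requires weakly coupled subnetworks.

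The same obstacle appears in secure state estimation. Reconstruction is NP-hard for general systems, and the polynomial cases identified in \cite{Mao} concern corrupted outputs, which do not feed back into the state. Attacks on the dynamics have been treated by convex relaxation \cite{Fawzi} and by satisfiability solvers \cite{Showkatbakhsh}, without a guarantee of both optimal tolerance and polynomial time. Efficient methods exist outside the model \eqref{dyn}--\eqref{out}. One can route copies of each value and take a majority \cite{Dolev}, or let a source inject redundant packets \cite{KK}. Neither is available to an agent that applies one fixed linear rule to one register. Closest to our construction are distributed Reed--Solomon codes \cite{Halbawi,Dau}, which protect a single layer of relays read directly by the receiver.

We prove that every network with self-loops and the necessary connectivity has weights that admit a polynomial-time decoder. To our knowledge, this is the first such guarantee for \eqref{dyn}--\eqref{out} when $f$ is unbounded. It covers the fusion center of \cite{Kruzick} and also the setting of \cite{SH}, where every agent reconstructs the state.

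The weights make each update a Reed--Solomon encoding followed by a gain at each agent. The code cannot be decoded directly, because most coordinates of each codeword are hidden states. The decoder instead computes parity relations that the observations satisfy, written as polynomials in the time shift and in a gain parameter. These two variables span a plane. Along one line of this plane the network reduces to a Reed--Solomon code, and any loss of rank on that line reveals a faulty node. Since every projective plane curve meets the line, the remaining faulty nodes can avoid a loss of rank only by behaving correctly at the start of the run. Parity relations go back to Chow and Willsky \cite{CW}. Locating errors from the checks that a received word satisfies follows Metzner and Kapturowski \cite{MK}, whose basic method assumes linearly independent errors. No assumption on the error values is made here.

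Section~\ref{sec:bg} collects the required background, and Section~\ref{sec:model} specifies the network and its faults. Section~\ref{sec:design} gives the algorithms, proves the main result, and derives its consequences. Section~\ref{sec:end} lists open questions.

\section{Background Concepts}\label{sec:bg}

This section fixes notation, states the published results that we use, and proves one algebraic lemma.

\subsection{Graph Theory Concepts}

In a directed graph, the \textbf{boundary} $\Gamma(S)$ of a node set $S$ consists of the nodes outside $S$ that receive a link from $S$. By Menger's theorem, if there is no link from $u$ to $z$, the maximum number of internally node-disjoint paths from $u$ to $z$ equals the minimum number of other nodes that separate $u$ from $z$.

\subsection{Coding Theory Concepts}

Given distinct field elements $\beta_1,\dots,\beta_n$ and $\ell\le n$, the \textbf{Reed--Solomon code} consists of the vectors $(g(\beta_a))_{a=1}^n$ with $\deg g<\ell$. Every nonzero codeword has at least $n-\ell+1$ nonzero entries. A codeword can be recovered from $s$ errors and $s'$ erasures by polynomial-size linear algebra whenever $2s+s'\le n-\ell$ \cite{Roth}. The following result was conjectured in \cite{Dau}.

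\begin{theorem}[GM-MDS \cite{Lovett,YH}]\label{thm:gm}
Let $\ell\le n$, and let $Z_1,\dots,Z_\ell\subseteq\{1,\dots,n\}$ satisfy
$|S|+|\bigcap_{j\in S}Z_j|\le\ell$ for every nonempty set $S$ of indices. Over any field with at least $n+\ell-1$ elements, there are distinct $\beta_1,\dots,\beta_n$ and linearly independent polynomials $g_1,\dots,g_\ell$ of degree less than $\ell$ such that $g_j(\beta_a)=0$ for all $a\in Z_j$.
\end{theorem}

\subsection{System Theory Concepts}

The variable $\sigma$ acts on sequences as the \textbf{shift}, $(\sigma u)(t)=u(t+1)$, and polynomial matrices in $\sigma$ act accordingly. If $u(t)=0$ for $0\le t\le\tau$ and $\deg a\le\delta$, then $(a(\sigma)u)(t)=0$ for $0\le t\le\tau-\delta$.

\subsection{Computational Algebra Concepts}\label{sec:alg}

Univariate polynomials can be factored deterministically in polynomial time over $\Q$ \cite{LLL}, and in time polynomial in $q$ and the degree over $\F_q$. An irreducible polynomial of given degree over $\F_q$ can be found in expected polynomial time \cite{GG}.

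The \textbf{norm} of an integer vector, polynomial, or vector of polynomials is the sum of the absolute values of its coefficients. The norm of a determinant is at most the product of the norms of its rows.

We need one consequence of lattice reduction. Given a homogeneous rational linear system in at most $m$ unknowns and a bound $B$, one can find in polynomial time integer solutions of norm at most $2^mB$ whose span contains all integer solutions of norm at most $B$. Indeed, compute a basis of the solution lattice \cite{Schrijver} and reduce it \cite{LLL}. The reduced basis $b_j$ and its Gram--Schmidt vectors $b_j^*$ satisfy $\|b_j\|_2^2\le2^{i-1}\|b_i^*\|_2^2$ for $j\le i$. Keep $b_1,\dots,b_i$, where $i$ is the last index with $\|b_i^*\|_2\le B$. A lattice vector that uses a later basis vector has length greater than $B$.

A \textbf{form} is a homogeneous polynomial in $(\theta,\omega,\sigma)$ over a base field $\F_0$. A \textbf{test point} is a nonzero triple $(\theta_0,\omega_0,0)$ with entries in a finite extension of $\F_0$.

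\begin{lemma}[Elimination]\label{lem:elim}
Let $1\le\delta\le d$. Let $\Delta_1,\Delta_2,\dots$ be finitely many forms of degree at most $\delta$ such that, at every test point, at least one is nonzero. Assume either that
\begin{enumerate}
\item $\F_0=\F_q$ for a prime $q>d$, and $\Theta$ is algebraic of degree greater than $2d^2$ over $\F_0$; or that
\item $\F_0=\Q$, the forms have integer coefficients and norm at most $G$, and $\Theta$ is an integer greater than $(d^2G)^{2d}$.
\end{enumerate}
Then there are $a_j\in\F_0(\Theta)[\sigma]$ of degree less than $\delta$ with
\begin{equation}\label{bezout}
\textstyle\sum_j a_j(\sigma)\,\Delta_j(\Theta,1,\sigma)=1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $D_j=\Delta_j(\theta,1,\sigma)$. A nonconstant common factor of the $D_j$ would homogenize to a form of positive degree that divides every $\Delta_j$. The restriction of that form to $\sigma=0$ is either zero or a binary form of positive degree, so it vanishes at a test point. Hence there is no such factor.

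Assume $D_1\ne0$. If $D_1$ does not involve $\sigma$, put $\rho=D_1$. Otherwise, for each of the at most $d$ irreducible factors of $D_1$, select a $D_j$ that it does not divide. Among the linear combinations of the selected polynomials, those divisible by a given factor have coefficient vectors in a hyperplane. At most $d$ hyperplanes cannot cover a grid with $d+1$ values per coordinate. Thus some combination $D'$ with coefficients in $\{0,\dots,d\}$ is coprime to $D_1$. Let $\rho$ be the resultant of $D_1$ and $D'$ with respect to $\sigma$.

Either way, $\rho$ is a nonzero element of $\F_0[\theta]$ in the ideal generated by the $D_j$. The Sylvester matrix has order at most $2d$, so $\deg\rho\le2d^2$, and in case 2 the norm of $\rho$ is at most $(d^2G)^{2d}$. Therefore $\rho(\Theta)\neq0$. In case 1 this follows from the degree of $\Theta$. In case 2 it holds because a positive integer root divides the lowest nonzero coefficient.

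Substituting $\theta=\Theta$ and dividing by $\rho(\Theta)$ gives \eqref{bezout}. To bound the degrees, fix $i$ with $\Delta_i(\Theta,1,\sigma)\ne0$. Reduce every other $a_j$ modulo this polynomial and absorb the quotients into $a_i$. Those $a_j$ now have degree less than that of $\Delta_i(\Theta,1,\sigma)$, and \eqref{bezout} forces $\deg a_i<\delta$.
\end{proof}

\section{Formal Network Description}\label{sec:model}

The network has a set $\cX$ of $N$ \textbf{sensor nodes} (the agents) and a possibly empty set $\cY$ of \textbf{output nodes}. Write $\cV=\cX\cup\cY$ and $n=|\cV|$. Every link starts at a sensor. A pair $(A,C)$ \textbf{respects} the network if $A_{aj}$ for $a\in\cX$, and $C_{aj}$ for $a\in\cY$, vanish whenever there is no link from $j$ to $a$.

An \textbf{observer} is specified by a nonempty \textbf{hidden set} $\cJ\subseteq\cX$. It knows the design, receives $\mathbf{y}(t)$, and reads the states of the sensors outside $\cJ$. A fusion center that relies only on output nodes has $\cJ=\cX$. For an agent that watches its neighbors, $\cJ$ consists of the agents it cannot see.

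The observer collects data at times $0,\dots,T$. A node $a\in\cV$ is \textbf{faulty} if $\mathbf{e}_a(t)\ne0$ for some $0\le t<T$. The faults may be chosen with full knowledge of the weights and the initial state. The observer is given a set $\cK\subseteq\cV$ of \textbf{reported nodes} and a bound $f$ on the number of faulty nodes outside $\cK$. Let $\cU$ be the union of $\cK$ and the faulty nodes. A sensor removed before the run, as in \cite{Kruzick}, is a reported node whose state is held at zero.

Call $\cJ$ \textbf{$k$-robust} if
\begin{equation}\label{robust}
|\Gamma(S)|\ge k+1\quad\text{for every nonempty }S\subseteq\cJ .
\end{equation}
The cut argument of \cite{SH,PBB} shows that this condition cannot be avoided. We repeat it for the present model.

\begin{proposition}[Necessity]\label{prop:nec}
Let $2f\le k$, and suppose that $\cJ$ is not $k$-robust. For any weights respecting the network, there is a set $\cK$ with $2f+|\cK|\le k$ for which the observations do not always determine $\mathbf{x}(0)$, however large $T$ is.
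\end{proposition}

\begin{proof}
Take a nonempty $S\subseteq\cJ$ with $|\Gamma(S)|\le k$. Split $\Gamma(S)$ into $\cK$, $\cU_1$, $\cU_2$ with $|\cK|\le k-2f$ and $|\cU_1|,|\cU_2|\le f$. Start from a nonzero state supported on $S$, and let $\mathbf{e}$ hold the nodes of $\Gamma(S)$ at zero. The state remains supported on $S$, and all observations vanish. Write $\mathbf{e}=\mathbf{e}'-\mathbf{e}''$, with $\mathbf{e}'$ supported on $\cK\cup\cU_1$ and $\mathbf{e}''$ on $\cU_2$. The run from this state with faults $\mathbf{e}'$ gives the same observations as the run from zero with faults $\mathbf{e}''$.
\end{proof}

\section{Network Design Problem}\label{sec:design}

The problem is to find, under \eqref{robust}, time-invariant weights and a polynomial-time decoder that recover $\mathbf{x}(0)$ whenever $2f+|\cK|\le k$. We first restate recovery as the decoding of a polynomial matrix.

The weights have the form
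\begin{equation}\label{weights}
A_{ij}=(\Theta-\beta_i)H_{ij},\qquad C_{aj}=H_{aj}.
\end{equation}
Here $H\in\F_0^{\cV\times\cX}$ respects the network, and its columns are Reed--Solomon codewords with evaluation points $\beta_a\in\F_0$, $a\in\cV$. States and faults lie in $\F=\F_0(\Theta)$. Put
\[
\ell=n-k-1,\qquad d=(k+1)N,\qquad m=n\tbinom{N+2}{2}.
\]
In the \textbf{finite case}, $\F_0=\F_q$ for a prime $q$ with $3n^3<q\le6n^3$, and $\Theta$ has degree $2d^2+1$ over $\F_0$. In the \textbf{rational case}, $\F_0=\F=\Q$, the matrix $H$ is integral, the $\beta_a$ are positive integers, and
\begin{equation}\label{theta}
\begin{gathered}
b=1+\max_a\,(1+\beta_a)\textstyle\sum_j|H_{aj}|,\quad B=(N+1)b^N,\\
G=(2^mB)^{k+1},\quad \Theta=(d^2G)^{2d}+1 .
\end{gathered}
\end{equation}

Fix an observer. Define the $\cV\times\cJ$ matrix $P(\theta,\omega,\sigma)$ by
\[
P_{aj}=\begin{cases}
(\theta-\beta_a\omega)H_{aj}-\sigma\,[a=j],&a\in\cX,\\
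H_{aj},&a\in\cY,
\end{cases}
\]
where $[\cdot]$ is an indicator. For $0\le t<T$, the observer can compute
\begin{equation}\label{v}
\begin{aligned}
\mathbf{v}_i(t)&=[i\notin\cJ]\,\mathbf{x}_i(t+1)-\textstyle\sum_{j\notin\cJ}A_{ij}\mathbf{x}_j(t),&i&\in\cX,\\
\mathbf{v}_a(t)&=\mathbf{y}_a(t)-\textstyle\sum_{j\notin\cJ}C_{aj}\mathbf{x}_j(t),&a&\in\cY .
\end{aligned}
\end{equation}
Equations \eqref{dyn}--\eqref{out} then become
\begin{equation}\label{word}
\mathbf{v}=P(\Theta,1,\sigma)\,\mathbf{x}_{\cJ}+\mathbf{e}.
\end{equation}

A \textbf{check} is a row vector $r=(r_a)_{a\in\cV}$ of forms over $\F_0$ with $rP=0$, whose entries have degree $N-1$ on $\cX$ and degree $N$ on $\cY$. Zero entries are allowed. A check has at most $m$ coefficients. By \eqref{word}, it eliminates the hidden states:
\begin{equation}\label{syn}
r(\Theta,1,\sigma)\,\mathbf{v}=r(\Theta,1,\sigma)\,\mathbf{e}.
\end{equation}
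The check \textbf{passes} if this sequence is zero for $0\le t<T-N$, which the observer can test. It \textbf{avoids} a node set if its entries on that set are zero. Every check that avoids $\cU$ passes.

Checks are supplied by Cramer's rule. For $I\subseteq\cV$ with $|I|=|\cJ|+1$, the signed maximal minors of the rows $I$ of $P$ form a vector $r$, supported on $I$, with $rP=0$. Its entries have degree $|I\cap\cX|-1$ on $\cX$ and $|I\cap\cX|$ on $\cY$. Multiplying by $\theta^{N-|I\cap\cX|}$ or by $\omega^{N-|I\cap\cX|}$ gives a check, which we call a \textbf{Cramer check on $I$}. In the rational case its norm is at most $B$. Cramer checks serve only in the proof and are never enumerated.

\begin{table}[t]
\normalsize
\begin{tabular}{@{}p{0.16\linewidth}@{}p{0.84\linewidth}@{}}
\toprule
\multicolumn{2}{c}{\textbf{Algorithm 1 (Weights)}}\\ \midrule
\textbf{Input:}& A network with a self-loop at every sensor, an integer $k$, and between $1$ and $n$ hidden sets, each $k$-robust.\\
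\textbf{Step 1:}& For each sensor $j$ in some hidden set, let $Z_j\subseteq\cV$ be the set of nodes that receive no link from $j$.\\
\textbf{Step 2:}& Draw all $\beta_a$, and the coefficients of polynomials $h_j$ of degree less than $\ell-|Z_j|$, independently and uniformly from $\{1,\dots,3n^3\}$. Put $g_j(X)=h_j(X)\prod_{a\in Z_j}(X-\beta_a)$. For the remaining sensors put $g_j=0$.\\
\textbf{Step 3:}& Put $H_{aj}=g_j(\beta_a)$. Return to Step 2 unless the $\beta_a$ are distinct and the columns $H_{\cJ}$ are independent over $\F_0$ for every given $\cJ$.\\
\textbf{Output:}& $\Theta$ and the weights \eqref{weights}.\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\normalsize
\begin{tabular}{@{}p{0.16\linewidth}@{}p{0.84\linewidth}@{}}
\toprule
\multicolumn{2}{c}{\textbf{Algorithm 2 (Decoder)}}\\ \midrule
\textbf{Input:}& The design, $\cJ$, $\cK$, $f$, and the observations up to time $T=(2f+1)N$.\\
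\textbf{Step 1:}& Compute $\mathbf{v}$ from \eqref{v}. Set $\cW=\cK$.\\
\textbf{Step 2:}& Write the $\F_0$-linear equations for the passing checks that avoid $\cW$. In the finite case, let the rows of $R$ be a basis of solutions. In the rational case, let them be the short solutions of Section~\ref{sec:alg} for the bound $B$.\\
\textbf{Step 3:}& Find a test point $p$ with $\rank R(p)<n-|\cJ|-|\cW|$. If none exists, go to Step 6.\\
\textbf{Step 4:}& Choose $c\in\ker R(p)$ that is not the sum of a vector in the column space of $P(p)$ and a vector supported on $\cW$.\\
\textbf{Step 5:}& With $p=(\theta_0,\omega_0,0)$, put $\lambda_a=\theta_0-\beta_a\omega_0$ on $\cX$ and $\lambda_a=1$ on $\cY$. Decode $(c_a/\lambda_a)_a$ to a Reed--Solomon codeword $u$, erasing $\cW$ and any position with $\lambda_a=0$. Add to $\cW$ all $a$ with $c_a\ne\lambda_au_a$. Return to Step 2.\\
\textbf{Step 6:}& Solve $\mathbf{v}_a(t)=(P(\Theta,1,\sigma)\mathbf{x}_{\cJ})_a(t)$, for $a\notin\cW$ and $0\le t<N$, in the unknowns $\mathbf{x}_{\cJ}(0),\dots,\mathbf{x}_{\cJ}(N)$.\\
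\textbf{Output:}& $\mathbf{x}(0)$ and $\cW$.\\
\bottomrule
\end{tabular}
\end{table}

Algorithm 1 selects the weights, and Algorithm 2 decodes. The decoder maintains a set $\cW$ of nodes whose equations it discards. Step 2 finds checks that the data satisfy, and Step 3 asks whether they lose rank anywhere on the line $\sigma=0$. If so, Steps 4 and 5 produce an ordinary Reed--Solomon decoding problem whose error positions are faulty nodes. The word decoded there need not be a value that the network ever held. Once the rank is full along the whole line, the state follows from a linear system.

\begin{theorem}[Main Result]\label{thm:main}
Consider a network with a self-loop at every sensor and between $1$ and $n$ given hidden sets, each $k$-robust. In expected time polynomial in $n$, Algorithm 1 produces weights that respect the network. In the finite case, elements of $\F$ have $O((k+1)^2N^2\log n)$ bits. In the rational case, the weights are integers with polynomially many bits.

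For each given observer, whenever $2f+|\cK|\le k$, the following holds for every initial state over $\F$ and all faults over $\F$ that affect at most $f$ nodes outside $\cK$ during the first $T=(2f+1)N$ iterations.
\begin{enumerate}
\item Algorithm 2 returns the true $\mathbf{x}(0)$.
\item Every node of $\cW\setminus\cK$ is faulty, and $\cW$ contains every node $a$ with $\mathbf{e}_a(t)\ne0$ for some $t<N$.
\item Algorithm 2 is deterministic. Its running time is bounded by a fixed polynomial in $n$ and, in the rational case, in the bit length of the observations.
\end{enumerate}
\end{theorem}

\begin{proof}
We first verify the construction. We then show that each round of the decoder finds a new faulty node, that no early fault is missed when the rounds stop, and that Step 6 determines the state. The running time is treated last.

\emph{1) Construction.} Let $S$ be a nonempty subset of a given hidden set $\cJ$. Because of the self-loops, the nodes that receive a link from $S$ are exactly those of $S\cup\Gamma(S)$. By \eqref{robust},
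\[
|S|+\Bigl|\bigcap_{j\in S}Z_j\Bigr|=n-|\Gamma(S)|\le\ell .
\]
In particular, $|\cJ|\le\ell$ and $|Z_j|<\ell$. Append $\ell-|\cJ|$ empty sets and apply Theorem~\ref{thm:gm}. It gives values of the $\beta_a$ and $h_j$ over $\F_0$ for which the $g_j$, $j\in\cJ$, are independent. Some maximal minor of their coefficient matrix is therefore a nonzero polynomial, of degree at most $n^2$, in the quantities drawn in Step 2.

Multiply one such minor for each hidden set by $\prod_{a<a'}(\beta_a-\beta_{a'})$. The product has degree at most $3n^3/2$. By the Schwartz--Zippel lemma \cite{GG}, it is nonzero with probability at least $1/2$. Evaluation at $n$ distinct points is injective on polynomials of degree less than $\ell$, so Step 3 then accepts. The matrix $H$ respects the network because $g_j(\beta_a)=0$ for $a\in Z_j$. The bit lengths follow from the choice of $q$ and $\Theta$.

From now on fix an observer. Since the code has minimum distance $n-\ell+1=k+2$, over any extension $\E$ of $\F_0$ we have
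\begin{equation}\label{dist}
|\supp(H_{\cJ}\xi)|\ge k+2\quad\text{for all nonzero }\xi\in\E^{\cJ}.
\end{equation}

\emph{2) The checks at a test point.} Suppose that $\cK\subseteq\cW\subseteq\cU$, as is true initially. The rows of $R$ are passing checks that avoid $\cW$. Their $\F_0$-span contains every Cramer check on a set disjoint from $\cU$, because such a check passes, avoids $\cW$, and in the rational case has norm at most $B$.

Let $p$ be a test point with entries in $\E$, and define $\lambda_a$ as in Step 5. Then $P(p)=\operatorname{diag}(\lambda)H_{\cJ}$. The $\beta_a$ are distinct, so at most one $\lambda_a$ is zero. By \eqref{dist}, $P(p)\xi$ has at least $k+1$ nonzero entries when $\xi\ne0$. Since $|\cU|\le k$,
\begin{equation}\label{full}
\text{the rows of $P(p)$ outside $\cU$ have rank }|\cJ|.
\end{equation}
For $S\subseteq\cU$, let $\cC_p(S)$ be the sum of the column space of $P(p)$ and the space of vectors supported on $S$. By \eqref{full}, this sum is direct and has dimension $|\cJ|+|S|$. We claim that
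\begin{equation}\label{sandwich}
\cC_p(\cW)\subseteq\ker R(p)\subseteq\cC_p(\cU).
\end{equation}

The first inclusion holds because $RP=0$ and the rows of $R$ avoid $\cW$. For the second, use \eqref{full} to choose a set $I_0$ of $|\cJ|$ rows outside $\cU$ that are independent at $p$. For each $a\notin\cU\cup I_0$, take a Cramer check on $I_0\cup\{a\}$, using a multiplier that is nonzero at $p$. At $p$, its entry in position $a$ is nonzero, while the other chosen checks have zero there. These $n-|\cU|-|\cJ|$ checks are thus independent at $p$. They annihilate $\cC_p(\cU)$, which by dimension is their common kernel. They lie in the span of the rows of $R$, so \eqref{sandwich} follows.

\emph{3) Each round finds a faulty node.} If Step 3 finds $p$, then $\dim\ker R(p)>|\cJ|+|\cW|$, so Step 4 finds $c\notin\cC_p(\cW)$. By \eqref{sandwich},
\[
c=\operatorname{diag}(\lambda)H_{\cJ}\xi+\eta,\qquad\supp\eta\subseteq\cU,
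\]
for some $\xi$ and $\eta$. The word in Step 5 is the codeword $H_{\cJ}\xi$ with at most $|\cW|+1$ erasures and $|\cU\setminus\cW|$ errors. Moreover,
\[
2|\cU\setminus\cW|+|\cW|+1\le2|\cU\setminus\cK|+|\cK|+1\le n-\ell .
\]
Decoding therefore returns $u=H_{\cJ}\xi$, and Step 5 adds $\supp\eta$ to $\cW$. This set lies in $\cU$. It does not lie in $\cW$, because $c\notin\cC_p(\cW)$. Hence $\cK\subseteq\cW\subseteq\cU$ is preserved, and Step 6 is reached after at most $f$ enlargements.

\emph{4) No early fault is missed.} At Step 6, put $\cU'=\cU\setminus\cW$ and $s=|\cU'|\le f$. We show that $\mathbf{e}_a(t)=0$ for $a\in\cU'$ and $t<N$. Assume $s\ge1$, and let $Q$ consist of the columns of $R$ indexed by $\cU'$.

Step 3 found no point, so $\ker R(p)=\cC_p(\cW)$ at every test point. The sum defining $\cC_p(\cU)$ is direct, so $\cC_p(\cW)$ contains no nonzero vector supported on $\cU'$. Thus $Q(p)$ has rank $s$ at every test point. The $s\times s$ minors $\Delta_j$ of $Q$ are forms, since each column has a single degree. Their degree is at most $sN\le d$, and in the rational case their norm is at most $(2^mB)^s\le G$. Lemma~\ref{lem:elim} applies to them with $\delta=sN$.

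The rows of $R$ pass and avoid $\cW$, so \eqref{syn} gives
\[
(Q(\Theta,1,\sigma)\mathbf{e}_{\cU'})(t)=0,\qquad0\le t\le T-N-1 .
\]
Select any $s$ rows and multiply by their adjugate, whose entries have degree at most $(s-1)N$. For every $j$ and every $a\in\cU'$, this yields
\[
(\Delta_j(\Theta,1,\sigma)\mathbf{e}_a)(t)=0,\qquad0\le t\le T-sN-1 .
\]
Applying \eqref{bezout}, we obtain $\mathbf{e}_a(t)=0$ for $0\le t\le T-2sN$. Since $T-2sN\ge N$, assertion 2 follows.

\emph{5) Step 6 determines the state.} By part 4, the true trajectory solves the system in Step 6. The difference $\xi$ of two solutions satisfies
\begin{equation}\label{hom}
(P(\Theta,1,\sigma)\xi)_a(t)=0\quad\text{for all }a\notin\cW
\end{equation}
at times $0\le t<N$. Let $V_j\subseteq\F^{\cJ}$ be the space of initial values of sequences that satisfy \eqref{hom} for $0\le t<j$. These spaces decrease. Equation \eqref{hom} relates only $\xi(t)$ and $\xi(t+1)$, so $V_{j+1}$ consists of the vectors that have a successor in $V_j$. The chain is therefore constant after its first repetition. As $\dim V_0\le N$, we have $V_N=V_{N+1}$, and every vector in $V_N$ starts a sequence $\xi$ satisfying \eqref{hom} for all $t$.

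Let $\Delta_j$ now range over the maximal minors of the rows of $P$ outside $\cW$. They are forms of degree at most $N$, and in the rational case their norm is at most $G$. By \eqref{full}, Lemma~\ref{lem:elim} applies. Multiplying \eqref{hom} by adjugates gives $\Delta_j(\Theta,1,\sigma)\xi=0$ for every $j$, so $\xi=0$ by \eqref{bezout}. Hence $V_N=\{0\}$ and $\mathbf{x}_{\cJ}(0)$ is unique. The other entries of $\mathbf{x}(0)$ are observed, which proves assertion 1.

\emph{6) Running time.} Step 2 has at most $m$ unknowns. Its equations come from the coefficients of $rP$, from $r_a=0$ on $\cW$, and from the passing conditions. In the finite case the latter are expanded in a basis of $\F$ over $\F_0$. This system has polynomial size.

For Step 3, put $h=n-|\cJ|-|\cW|\ge1$ and first try $p=(1,0,0)$. If the rank there is $h$, select an $h\times h$ minor of $R$ that is nonzero there. Its restriction to $(\theta,1,0)$ is a nonzero polynomial of degree at most $hN$. Up to scaling, every test point of lower rank is $(\theta_0,1,0)$ for a root $\theta_0$ of this polynomial. Factor it, and for each irreducible factor $\psi$ test the rank over $\E=\F_0[\theta]/(\psi)$. Conjugate roots give the same rank, so the search is exhaustive.

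Steps 4 and 5 are linear algebra over $\E$, and Step 6 is linear algebra over $\F$. Both fields have descriptions of polynomial size. Steps 2 and 3 run at most $f+1\le n$ times, and assertion 3 follows.
\end{proof}

\begin{remark}[Minimum Cost Design]
In the model of \cite{Kruzick}, let self-loops be free, charge each output the cost of its own backbone route, and let both sensors and outputs be subject to faults. If the design problem is feasible for $k=2f$, the structure computed in \cite{Kruzick} is a cheapest one on which any weights allow recovery from $f$ malicious nodes. With the weights of Algorithm 1, recovery on that structure takes polynomial time.
\end{remark}

To see this, link every output to the fusion center $z$ and take $\cJ=\cX$. By Menger's theorem, \eqref{robust} says that each sensor has $k+1$ internally node-disjoint paths to $z$. The algorithm of \cite{Kruzick}, which rests on \cite{Frank}, minimizes the stated cost under this constraint and adds all self-loops. Proposition~\ref{prop:nec} excludes every cheaper structure, and Theorem~\ref{thm:main} supplies the weights and the decoder.

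\begin{remark}[Every Agent as an Observer]
Suppose that the agents have self-loops and that their graph stays strongly connected after the removal of any $2f$ of them. Then one matrix $A$ lets every nonfaulty agent recover $\mathbf{x}(0)$ in polynomial time from its own states and those of its in-neighbors, despite $f$ malicious agents.
\end{remark}

Here $\cY$ is empty, and the hidden set $\cJ_i$ of agent $i$ consists of the agents with no link to $i$. If $\cJ_i$ is empty, there is nothing to decode. For nonempty $S\subseteq\cJ_i$, agent $i$ lies outside $S\cup\Gamma(S)$, so $\Gamma(S)$ separates $S$ from $i$ and has at least $2f+1$ nodes. Theorem~\ref{thm:main} thus applies to all these hidden sets at once with $k=2f$. This is the function calculation problem of \cite{SH}, at the connectivity shown there to be necessary.

\begin{remark}[Continuous Monitoring]
If $\cJ$ is $2f$-robust and at most $f$ nodes misbehave within each window of $(2f+1)N$ iterations, the design for $k=2f$ lets the observer recover every state $\mathbf{x}(t)$ with delay $(2f+1)N$.
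\end{remark}

The weights are time-invariant and the theorem allows any initial state, so Algorithm 2 can be applied to each window separately. The total number of nodes that ever misbehave need not be bounded.

\begin{remark}[Price of Efficiency]
The decoder uses $(2f+1)N$ iterations, whereas exhaustive decoding needs at most $N$ \cite{SH}. It also requires long symbols, and it offers no guarantee under noise or for weights that are prescribed in advance.
\end{remark}

The size of $\Theta$ enters only through Lemma~\ref{lem:elim}. Checks that have full rank on the line $\sigma=0$ can still lose rank at isolated points of the plane. The degree or magnitude of $\Theta$ keeps the actual network away from all such points, whatever values the faulty nodes choose.

\section{Conclusions}\label{sec:end}

For linear networks with self-loops, designed weights, and exact arithmetic, the connectivity that makes recovery from malicious nodes possible also makes it efficient. The network structure, its weights, and the decoded state can all be computed in polynomial time, with randomness used only to choose the weights. The agents still apply a fixed linear rule to a single register.

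Several questions remain open. We do not know whether polynomial-time decoding is possible with $O(N)$ iterations or with symbols of $O(f\log n)$ bits. The proof uses shifts of the observations, so it does not cover a faulty set that changes at every iteration. For robot formations, the most useful next step would be a real-valued design whose decoder is both efficient and stable under noise.

\end{document}
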